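# When Does Radial Balance Survive Batch Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized consistency update is stationary at every positive floor exactly when its corrections are radially balanced. For a single correction, balance is much weaker than symmetry. We ask which laws stay balanced when $n$ independent corrections are averaged before normalization. For finitely supported laws, and for finite Gaussian mixtures with a common covariance, we prove in every dimension that the expected normalized batch means span exactly the subspace fixed by the orthogonal symmetries of the law. Either symmetry cancels the update at every batch size, or the update has an exact polynomial order in $n$ at all but finitely many floors. The criterion fails for a mixture of four Gaussians with unequal covariances, and for smooth laws with no symmetry at all. For finitely many correction values and arbitrarily dependent Jacobians, stationarity at all batch sizes reduces to a condition on symmetry orbits at sizes one and two. Two consequences follow: deciding balance at all batch sizes is polynomial-time equivalent to graph isomorphism, and a finitely supported random walk is determined up to an orthogonal map by the laws of its distance from the origin.

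## 1 Introduction

Place equal mass on five unit vectors: an equilateral triangle at angles $0^\circ,120^\circ,240^\circ$ and an antipodal pair at $90^\circ,270^\circ$. These corrections have equal length and mean zero, so they cancel after normalization. Now average two independent draws before normalizing. The averages of length $\cos 15^\circ$ point at $105^\circ$ and $255^\circ$. Both have a negative first coordinate, so this length no longer cancels. The triangle alone would cancel at every batch size, as would the pair alone, because each is invariant under a rotation.

Anonymous (2027) shows that pseudo-Huber normalization preserves stationarity at all positive floors exactly under *radial balance*, meaning cancellation within each correction magnitude. That paper uses the triangle to separate balance from central symmetry. It also observes that the criterion applies to each fixed batch law, including the one obtained by normalizing a mean residual. It does not compare batch sizes. The example above raises the question: **is a symmetry group the only way for balance to survive averaging?**

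The answer is yes for finitely supported laws and for Gaussian mixtures with a common covariance, with no genericity assumption (Theorem 2). These are the conditional correction laws produced by a finite training set or its Gaussian smoothing. The main step shows that cancellation on every sphere, at every batch size, forces cancellation on every orbit of the symmetry group (Theorem 3). For general smooth laws the answer is no (Section 5). Section 6 treats random Jacobians, and Section 7 studies how hard an imbalance is to detect.

## 2 Related work

Pseudo-Huber losses are used in consistency training by Song and Dhariwal (2024) and Geng et al. (2025), and Wang et al. (2024) reduce variance by averaging over conditional noise. The closest work is Anonymous (2027), from which we take radial balance, the all-floor criterion, and the three batch reductions. For gradient clipping, Chen et al. (2020) prove guarantees under central symmetry and bound the bias by the distance to a symmetric law. Koloskova et al. (2023) give tight worst-case bias bounds. These works use symmetry as a sufficient condition, or exhibit bias without it. We determine, law by law, every direction in which a normalized batch mean can be biased.

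**Relation to inverse problems for random walks.** Kwaśnicki (2020) proves that a real random walk that can be positive is determined by the laws of its positive parts. Larsen (2024) shows that most unbiased, finitely supported walks on $\mathbb Z$ are determined by their return probabilities. Generic point configurations are determined by their distance distributions (Boutin and Kemper, 2004), as are generic unit-covariance Gaussian mixtures (Boutin et al., 2021). Corollary 8 uses different data, the distances from the origin, and covers every finitely supported walk in every dimension. Removing genericity is essential here, because a generic law already fails to be balanced at batch size one.

Two constructions adapt known ideas. Proposition 5(a) uses isospectral but nonconjugate linear families of matrices, a device from spectral geometry (Gordon and Wilson, 1997). Proposition 7 hides a sign change along a cycle, in the manner of Cai et al. (1992).

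## 3 The batch-averaged update and its decay

Fix a joint law of a bounded Jacobian $J\in\mathbb R^{d\times p}$ and an integrable correction $C\in\mathbb R^d$. For independent copies $(J_i,C_i)$, let $\bar J_n,\bar C_n$ be the sample means and put $S_n=n\bar C_n$. With $\psi_\tau(x)=x/\sqrt{\|x\|^2+\tau^2}$ and floor $\tau>0$, define

$$F_{n,\tau}=\mathbb E[\bar J_n^\top\psi_\tau(\bar C_n)],\qquad B_{n,\tau}=\mathbb E\,\psi_\tau(\bar C_n).\tag{1}$$

The first is the expected mean-residual semi-gradient of Anonymous (2027, Eq. 23). For deterministic $J$ it equals $J^\top B_{n,\tau}$.

At a condition $z=(x,t)$, the consistency correction $C=\partial_tf+D_xf\,V$ is affine in the conditional velocity $V$. Thus $B_{n,\tau}$ is the conditional field obtained by averaging $n$ velocity draws before scoring. If $C$ is instead a per-example gradient, $B_{n,\tau}$ is the expected normalized minibatch gradient.

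**Balance at a batch size.** Theorem 2 of Anonymous (2027) states that, for an integrable vector $H$ and a finite random variable $R\ge0$,

$$\mathbb E\big[H/\sqrt{R^2+\tau^2}\big]=0\ \text{ for all }\tau>0\quad\Longleftrightarrow\quad\mathbb E[H\mid R]=0 .$$

Both conditions are also equivalent to

$$\mathbb E[He^{-tR^2}]=0\quad\text{for all }t>0,\tag{2}$$

because $(R^2+\tau^2)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t(R^2+\tau^2)}dt$. We call the law *balanced at $n$* if these conditions hold for $H_n=\bar J_n^\top\bar C_n$ and $R=\|\bar C_n\|$. When no Jacobian is mentioned, $J=I$.

For the other two reductions in that paper, balance does not depend on the batch size. This is immediate for per-example normalization. For batch-RMS normalization it follows from (2) and

$$\mathbb E\Big[\sum_iJ_i^\top C_i\,e^{-t\sum_j\|C_j\|^2}\Big]=n\,\mathbb E\big[J^\top Ce^{-t\|C\|^2}\big]\big(\mathbb Ee^{-t\|C\|^2}\big)^{n-1}.$$

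**Proposition 1** (Exact cancellation or polynomial drift)**.** *Suppose $\mathbb Ee^{\epsilon\|C\|^2}<\infty$ for some $\epsilon>0$. Either the law is balanced at every $n$, or there is an integer $q\ge0$ such that*

$$n^qF_{n,\tau}\longrightarrow b(\tau)\quad\text{for every }\tau>0,\tag{3}$$

*and $b(\tau)\neq0$ except at no more than $2q$ floors. In the second case, only finitely many batch sizes are balanced.*

*Proof.* Put $D_n=\|\bar C_n\|^2-\|\mathbb EC\|^2$ and $m_k(n)=\mathbb E[H_nD_n^k]$. Expand the sample means and group terms by which indices coincide. This shows that $m_k(n)$ is a polynomial in $1/n$. Every fixed $L^r$ norm of $D_n$ is $O(n^{-1/2})$, so $m_k(n)=O(n^{-k/2})$.

Suppose all these polynomials vanish. By Jensen's inequality, $\mathbb E[H_ne^{wD_n}]$ is analytic for $\operatorname{Re}w<\epsilon$. Its Taylor series at zero vanishes, so (2) holds for every $n$.

Otherwise, let $q$ be the least power of $1/n$ occurring in any $m_k$, and let $c_k$ be its coefficient there. Then $c_k=0$ for $k>2q$. The function $x\mapsto(\tau^2+x)^{-1/2}$ has bounded derivatives on $[0,\infty)$. Expanding it at $\|\mathbb EC\|^2$ through order $2q$ leaves an error $O(n^{-q-1/2})$ in $F_{n,\tau}$. Hence (3) holds with

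$$b(\tau)=\sum_{k=0}^{2q}\binom{-1/2}{k}\big(\tau^2+\|\mathbb EC\|^2\big)^{-k-1/2}c_k .$$

Some coordinate of $b$ is a positive factor times a nonzero polynomial of degree at most $2q$ in $(\tau^2+\|\mathbb EC\|^2)^{-1}$. This bounds the number of zeros. Any floor with $b(\tau)\ne0$ gives the last claim. □

## 4 Stationarity across all batch sizes

We now decide which alternative occurs. Call a law *finite* if it has finite support. The *symmetry group* of $C$ and its fixed subspace are

$$G=\{g\in O(d):gC\overset{d}{=}C\},\qquad \operatorname{Fix}(G)=\{v:gv=v\text{ for all }g\in G\}.$$

Since $\psi_\tau$ commutes with orthogonal maps, every $B_{n,\tau}$ lies in $\operatorname{Fix}(G)$. The main result says that the fields satisfy no other linear constraint.

**Theorem 2** (All-batch preservation)**.** *Let $C=X+W$, where $X$ has a finite law on $\mathbb R^d$ and $W\sim N(0,\Sigma)$ is independent of $X$. The covariance may be singular or zero. Then*

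$$\operatorname{span}\{B_{n,\tau}:n\ge1,\ \tau>0\}=\operatorname{Fix}(G).\tag{4}$$

*This subspace also equals $\operatorname{Fix}(G_0)$, where $G_0$ consists of the orthogonal maps that preserve the law of $X$ and commute with $\Sigma$. For deterministic $J$, the following are equivalent:*

1. *The law is balanced at infinitely many batch sizes.*
2. *The law is balanced at every batch size.*
3. *$J^\top v=0$ for every $v\in\operatorname{Fix}(G)$.*

*If they fail, the field has the polynomial drift (3).*

Central symmetry and the triangle are therefore instances of the only mechanism available in this class: a group that fixes no nonzero vector.

**From spheres to orbits.** A sphere can contain many unrelated sums of atoms, especially when the atoms lie in a lattice. Their contributions can cancel by accident. The next theorem shows that such accidents cannot account for cancellation at all batch sizes.

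**Theorem 3** (Cancellation on orbits)**.** *Let $\mu$ be a finite law on a Euclidean space, with symmetry group $G$. Let $\sigma_1,\dots,\sigma_r$ be signed measures with $\operatorname{supp}\sigma_j\subseteq\operatorname{supp}\mu^{*j}$, and put*

$$\nu_n=\sum_{j=1}^{\min(n,r)}\binom nj\,\sigma_j*\mu^{*(n-j)},\qquad n\ge0.\tag{5}$$

*If every $\nu_n$ gives mass zero to every sphere centered at the origin, then every $\nu_n$ gives mass zero to every $G$-orbit.*

Spheres of radius zero are included. The proof recovers coordinates one at a time. A long sum of nearly maximal norm consists almost entirely of copies of one longest atom, and its norm then reveals its coordinate along that atom. A linear recurrence in $n$ transfers this information from extreme sums to all sums. After $d$ rounds, only finitely many orthogonal copies of $\mu$ remain, and distinct copies cannot cancel one another. Appendix A.1 proves Theorem 3, and Appendix A.2 deduces Theorem 2.

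**Corollary 4** (Averaging conditional velocities leaves a drift)**.** *Let $Y$ be a Gaussian mixture with $N\ge2$ distinct means, positive weights, and common covariance $\Sigma_0\succeq0$. For independent $Z\sim N(0,I)$, put $X_t=(1-t)Z+tY$ and $V=Y-Z$. Fix $t\in(0,1)$. For every $x$ outside $\binom N2$ hyperplanes, and every smooth $f$ with $D_xf(x,t)$ invertible, the conditional field at $(x,t)$ has the polynomial drift (3).*

*Proof.* Let $y_i$ be the means and put $K=(1-t)^2I+t^2\Sigma_0$. Given $X_t=x$, the law of $Y$ is a mixture with common covariance and distinct means $(1-t)^2K^{-1}y_i+t\Sigma_0K^{-1}x$. Its log weight ratios are $t\langle K^{-1}(y_i-y_j),x\rangle$ plus constants, so the weights are distinct outside $\binom N2$ hyperplanes.

Since $V=(Y-x)/(1-t)$, the correction is an invertible affine image of $Y$. Distinct weights force $G_0$ to fix each of its $N$ component means, and at least one of these is nonzero. Apply Theorem 2. □

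## 5 Smooth counterexamples to the symmetry criterion

In one dimension, balance at $n=1$ says that $\mathbb E[C\mid|C|]=0$, which is already symmetry. In higher dimensions, neither smoothness nor light tails can replace the hypothesis of Theorem 2.

**Proposition 5** (Balance without the required symmetry)**.** *Each of the following exists and is balanced at every batch size:*

- *(a) a mixture of four nondegenerate Gaussians on $\mathbb R^7$ with $\operatorname{Fix}(G)\ne\{0\}$;*
- *(b) for each $d\ge3$, a smooth compactly supported density on $\mathbb R^d$ with $G=\{I\}$;*
- *(c) a smooth density on $\mathbb R^2$ with exponential tails and $G=\{I\}$.*

*Proof of (a).* For $k=(k_1,k_2)$, both matrices

$$M(k)=\begin{pmatrix}0&k_1&k_2\\k_1&0&0\\k_2&0&0\end{pmatrix},\qquad M'(k)=\begin{pmatrix}k_1&k_2&0\\k_2&-k_1&0\\0&0&0\end{pmatrix}$$

have eigenvalues $0,\pm\|k\|$. Write $\mathbb R^7=\mathbb Re\oplus\mathbb R^3\oplus\mathbb R^3$ and mix, with equal weights,

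$$N\big(e,\ 2I+(0\oplus M(k)\oplus0)\big),\qquad N\big({-e},\ 2I+(0\oplus0\oplus M'(k))\big),\qquad k\in\{(1,0),(0,1)\}.$$

Condition on the count vectors $k$ and $l$ of the first and second pairs of components. Then $S_n$ is Gaussian with mean $(k_1+k_2-l_1-l_2)e$ and covariance $2nI+(0\oplus M(k)\oplus M'(l))$. Its last six coordinates are centered and independent of the first, so they contribute zero to (2).

Exchanging $k$ and $l$ preserves the probability of the counts and the spectrum of the last six coordinates. It negates the first coordinate in law. The contributions along $e$ therefore cancel as well.

Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), so a symmetry permutes the components and sends $e$ to $\pm e$. If it sent $e$ to $-e$, it would conjugate the two $M$ perturbations to the two $M'$ perturbations. Their ranges span spaces of dimensions three and two, respectively. Hence $e\in\operatorname{Fix}(G)$. □

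Parts (b) and (c) are proved in Appendix A.3. In (b), the characteristic function has a triangular symmetry on each sphere, but the plane of the triangle turns with the radius. In (c), a Blaschke product supplies cancellation on each circle without any symmetry.

## 6 From conditional fields to parameter fields

When a batch mixes conditions, the Jacobian is random and depends on the correction. For finitely many correction values, the criterion extends to arbitrary dependence. Here $G$ is still the symmetry group of $C$ alone, and $G\bar C_n$ denotes the orbit of the batch mean.

**Theorem 6** (Two-sample orbit criterion)**.** *If $C$ has a finite law, the joint law of $(J,C)$ is balanced at every batch size exactly when*

$$\mathbb E\big[\bar J_n^\top\bar C_n\ \big|\ G\bar C_n\big]=0\qquad\text{for }n=1\text{ and }n=2.\tag{6}$$

*Otherwise, the parameter field has the polynomial drift (3).*

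*Proof.* Fix $u\in\mathbb R^p$, let $\mu$ be the law of $C$, and put $\nu_n=\mathbb E[n^2\langle u,H_n\rangle;\,S_n\in\cdot\,]$. Split $n^2\langle u,H_n\rangle=\sum_{i,k}\langle J_iu,C_k\rangle$ into diagonal and off-diagonal terms. This gives (5) with $r=2$ and

$$\sigma_1=\mathbb E[\langle Ju,C\rangle;\,C\in\cdot\,],\qquad\sigma_2=\mathbb E[\langle J_1u,C_2\rangle+\langle J_2u,C_1\rangle;\,S_2\in\cdot\,].$$

Balance at every $n$ therefore implies (6) by Theorem 3.

Conversely, $G$ acts on the span of the support through a finite group. Let $\operatorname{Av}$ average measures over that group. Condition (6) gives $\operatorname{Av}\nu_1=\operatorname{Av}\nu_2=0$. Averaging commutes with convolution by $\mu$, so $\operatorname{Av}\sigma_1=\operatorname{Av}\sigma_2=0$, and hence $\operatorname{Av}\nu_n=0$ for every $n$. Spheres are unions of orbits, which proves balance. The last claim is Proposition 1. □

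The second batch size is needed. Let $(C,J)$ equal $(e_1,e_2)$ or $(e_2,e_1)$ with equal probability, where $e_1,e_2$ are orthonormal. Then $H_1=0$, while $H_2=1/2$ whenever $\|\bar C_2\|=1/\sqrt2$.

## 7 Conditions for detecting imbalance

Theorem 6 needs only two batch sizes because it uses the group. Measurements of radial balance alone can need many more. In this section, $J=I$.

**Proposition 7** (First unbalanced batch size)**.** *For each $N$ there is a finite $n_0(N)$, independent of the dimension, such that every law with at most $N$ atoms that is balanced at all $n\le n_0(N)$ has $\operatorname{Fix}(G)=\{0\}$.*

*For each $m\ge2$, there is a law with $2m+2$ atoms that is balanced at every $n<m$ but not at $n=m$. Its exponent in (3) satisfies $q\ge m+1$.*

*Proof.* A law with at most $N$ atoms embeds isometrically in $\mathbb R^N$. Balance at $n$ is equivalent to $\mathbb E[S_n\|S_n\|^{2k}]=0$ for all $k\ge0$. These are polynomial equations in the atoms and weights. By Hilbert's basis theorem, finitely many of them generate the ideal of the equations for all $n$ and $k$. Theorem 2 gives the first claim.

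For the example, take orthonormal $e,\varepsilon_1,\dots,\varepsilon_m$ and the uniform law on the union of the blocks

$$A_j=\{\pm(\varepsilon_j-\varepsilon_{j+1})\}\quad(j<m),\qquad A_m=\{e\pm(\varepsilon_m-\varepsilon_1),\ -e\pm(\varepsilon_m+\varepsilon_1)\}.$$

Condition on the block of each draw. Negating all the $\varepsilon_j$ preserves every block, so the contribution of any sphere is a multiple of $e$. If $A_m$ is unused, $-I$ preserves the blocks in use. If some $A_i$ with $i<m$ is unused, negating $e,\varepsilon_1,\dots,\varepsilon_i$ preserves them. A batch that misses a block therefore contributes zero, which proves balance for $n<m$.

At $n=m$, the remaining batches use each block once. Such a sum has norm one exactly when its $\varepsilon$-coordinates vanish. This occurs with positive probability when the $e$-coordinate is $+1$. It cannot occur when that coordinate is $-1$, because the $\varepsilon$-coordinates then sum to $\pm2$. Balance fails at $m$.

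Finally, $\mathbb EC=0$, so $\mathbb E[S_n\|S_n\|^{2k}]$ is a polynomial in $n$ of degree at most $k$. It vanishes at $n=0,\dots,m-1$, and so vanishes identically if $k<m$. For $k\ge m$ it gives $m_k(n)=O(n^{-k-1})$ in the proof of Proposition 1. Hence $q\ge m+1$. □

Call two laws on $\mathbb R^d$ *congruent* if an orthogonal map carries one to the other.

**Corollary 8** (Distances and isomorphism)**.**

- *(a) Let $S_n,S_n'$ be random walks from the origin of $\mathbb R^d$ with finite step laws. If $\|S_n\|$ and $\|S_n'\|$ have the same law for infinitely many $n$, the step laws are congruent.*
- *(b) Given a finite law with rational atoms and weights, deciding whether it is balanced at every batch size is equivalent to graph isomorphism under polynomial-time Turing reductions.*

*Proof.* Let $U,U'$ have finite laws on $\mathbb R^d$. Let $C$ be the equal mixture of

$$(1,U,0),\qquad(-1,0,U'),\qquad(R,0,0),\qquad(-R,0,0),\tag{7}$$

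where $R$ exceeds the norms of all other atoms. Every symmetry sends $e=(1,0,0)$ to $\pm e$. One that sends $e$ to $-e$ exchanges the slices at heights $1$ and $-1$, so it makes $U,U'$ congruent. Conversely, a congruence $Q$ gives the symmetry $(a,x,y)\mapsto(-a,Q^{-1}y,Qx)$. Thus $e\perp\operatorname{Fix}(G)$ exactly when the two laws are congruent.

(a) Let $U,U'$ be the steps. Even moments of $\|S_n\|$ and $\|S'_n\|$ are polynomials in $n$, so the two norm laws agree for every $n$. In a batch from (7), exchange the first two component counts and also the last two. This preserves the conditional law of the norm and negates the coordinate along $e$. Hence $e\perp B_{n,\tau}$ for all $n,\tau$, and (4) gives congruence.

(b) Encode a graph by the uniform law on the vectors $\pm\varepsilon_i$ for vertices $i$ and $\pm\varepsilon_i\pm\varepsilon_j$ for edges $ij$. A congruence must permute the vectors $\pm\varepsilon_i$. Two such laws are therefore congruent exactly when the graphs are isomorphic. Use them in (7) with $R=2$. Their central symmetry gives $\operatorname{Fix}(G)\subseteq\mathbb Re$, so by Theorem 2 the result is balanced at every $n$ exactly when the graphs are isomorphic.

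In the other direction, $G$ acts on the atoms by exactly those permutations that preserve weights and inner products. These are the automorphisms of a labeled complete graph. Its orbits can be computed with polynomially many graph-isomorphism queries, by marking two vertices in two copies and encoding labels by standard gadgets (Köbler et al., 1993). The orbit sums span $\operatorname{Fix}(G)$, so it suffices to test whether they all vanish. □

In particular, this infinite family of stationarity conditions can be decided in quasipolynomial time (Babai, 2016).

## 8 Scope and limitations

The results concern a fixed law, independent draws, and normalization applied after averaging. They do not describe training trajectories, sampling without replacement, or importance-weighted averages. The experiments of Anonymous (2027) use per-example normalization, whose expected field is the case $n=1$. No experiments are reported here.

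Three questions remain open. Proposition 1 leaves finitely many exceptional floors, and we have not excluded cancellation for all $n$ at one of them. The bound $n_0(N)$ grows at least linearly, but we give no explicit upper bound. Finally, we do not know whether a compactly supported planar law that is balanced at every batch size must have a rotational symmetry.

## References

Anonymous. When Does Loss Normalization Preserve Stationarity in Consistency Learning? Under review at ICLR, 2027.

László Babai. Graph Isomorphism in Quasipolynomial Time. STOC, 2016.

Mireille Boutin and Gregor Kemper. On Reconstructing n-Point Configurations from the Distribution of Distances or Areas. Advances in Applied Mathematics, 2004.

Mireille Boutin, Kindyl King, and Uli Walther. The Shape of a Gaussian Mixture Is Characterized by the Probability Density of the Distance Between Two Samples. arXiv:2111.10834, 2021.

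Jin-Yi Cai, Martin Fürer, and Neil Immerman. An Optimal Lower Bound on the Number of Variables for Graph Identification. Combinatorica, 1992.

Xiangyi Chen, Zhiwei Steven Wu, and Mingyi Hong. Understanding Gradient Clipping in Private SGD: A Geometric Perspective. NeurIPS, 2020.

Zhengyang Geng, Ashwini Pokle, Weijian Luo, Justin Lin, and J. Zico Kolter. Consistency Models Made Easy. ICLR, 2025.

Carolyn S. Gordon and Edward N. Wilson. Continuous Families of Isospectral Riemannian Metrics Which Are Not Locally Isometric. Journal of Differential Geometry, 1997.

Johannes Köbler, Uwe Schöning, and Jacobo Torán. The Graph Isomorphism Problem: Its Structural Complexity. Birkhäuser, 1993.

Anastasia Koloskova, Hadrien Hendrikx, and Sebastian U. Stich. Revisiting Gradient Clipping: Stochastic Bias and Tight Convergence Guarantees. ICML, 2023.

Mateusz Kwaśnicki. Random Walks Are Determined by Their Trace on the Positive Half-Line. Annales Henri Lebesgue, 2020.

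Michael J. Larsen. Can One Hear the Shape of a Random Walk? arXiv:2412.19762, 2024.

Yang Song and Prafulla Dhariwal. Improved Techniques for Training Consistency Models. ICLR, 2024.

Fu-Yun Wang, Zhengyang Geng, and Hongsheng Li. Stable Consistency Tuning: Understanding and Improving Consistency Models. arXiv:2410.18958, 2024.

Sidney J. Yakowitz and John D. Spragins. On the Identifiability of Finite Mixtures. Annals of Mathematical Statistics, 1968.

# A Proofs

## A.1 Cancellation on orbits

**Proof of Theorem 3.** Restrict to the span of the support and call it $\mathbb R^d$. The orbits that meet this span are unchanged, and $G$ becomes finite. The case $d=0$ is trivial.

Finitely supported signed measures on a real vector space form an integral domain under convolution. Indeed, the lexicographically largest atoms of two nonzero measures produce an atom of their convolution that cannot cancel. Taking any chosen coordinate first in the order also shows that its maximum over the support is additive under convolution.

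We record the number of summands as an extra coordinate. Let $A=\{(1,x):x\in\operatorname{supp}\mu\}$, and let $\Lambda$ be the set of finite sums of elements of $A$. Place $\mu,\sigma_j,\nu_n$ at first coordinates $1,j,n$, respectively, and denote these lifts by tildes. They are supported in $\Lambda$ and still satisfy (5).

**Extremal frames.** We construct numbers $\rho_0,\dots,\rho_{d-1}>0$ and nonempty finite sets $\mathcal E_k$ of orthonormal $k$-tuples, for $0\le k\le d$. For $\mathbf e=(e_1,\dots,e_k)\in\mathcal E_k$ and $w=(n,s)$, define the linear functions

$$a_0(w)=n,\qquad a_i(w)=\rho_{i-1}a_{i-1}(w)-\langle e_i,s\rangle\quad(1\le i\le k).$$

Write $\pi_{\mathbf e}=(a_0,\dots,a_k)$ and $a_{\mathbf e}=a_k$. Let $y_{\mathbf e}(w)$ be the projection of $s$ orthogonal to $e_1,\dots,e_k$. The construction maintains

$$a_{\mathbf e}(x)\ge0,\qquad a_{\mathbf e}(x)=0\ \Rightarrow\ y_{\mathbf e}(x)=0\qquad(x\in A).\tag{8}$$

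Start with the empty tuple, for which (8) holds. Given $\mathcal E_k$ with $k<d$, set

$$\rho_k=\max\big\{\|y_{\mathbf e}(x)\|/a_{\mathbf e}(x):\ \mathbf e\in\mathcal E_k,\ x\in A,\ a_{\mathbf e}(x)>0\big\}.$$

Because the support spans $\mathbb R^d$, (8) shows that this maximum exists and is positive. It also gives $\|y_{\mathbf e}\|\le\rho_ka_{\mathbf e}$ on all of $A$.

Let $\mathcal E_{k+1}$ be the set of tuples $\mathbf e'=(\mathbf e,e)$ with $e=y_{\mathbf e}(x)/\|y_{\mathbf e}(x)\|$ for some maximizing pair $(\mathbf e,x)$. Some tuples $\mathbf e$ may have no extension. On $A$ we have $a_{\mathbf e'}=\rho_ka_{\mathbf e}-\langle e,y_{\mathbf e}\rangle\ge0$, and equality forces $y_{\mathbf e}$ to be a multiple of $e$. Thus (8) persists. We also have

$$\text{some }x\in A\text{ satisfies }a_{\mathbf e'}(x)=0<a_{\mathbf e}(x),\tag{9}$$

$$\|y_{\mathbf e}\|^2=(\rho_ka_{\mathbf e}-a_{\mathbf e'})^2+\|y_{\mathbf e'}\|^2.\tag{10}$$

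The construction uses only the support and the inner product, so each $\mathcal E_k$ is $G$-invariant.

**Lemma 9** (Extreme sums reveal one coordinate)**.** *Fix $k<d$, $\delta\in\mathbb R$, and $b\ge0$. For $\mathbf e'\in\mathcal E_{k+1}$, put*

$$D_{\mathbf e'}=\{w:a_{\mathbf e'}(w)=\delta,\ \|y_{\mathbf e'}(w)\|^2=b\}.$$

*There is $K$ such that, for every $\mathbf e\in\mathcal E_k$ and $w\in\Lambda$ with $a_{\mathbf e}(w)\ge K$,*

$$\mathbf 1\big\{\|y_{\mathbf e}(w)\|^2=(\rho_ka_{\mathbf e}(w)-\delta)^2+b\big\}=\sum_{\mathbf e'\in\mathcal E_{k+1}\text{ extending }\mathbf e}\mathbf 1\{w\in D_{\mathbf e'}\}.\tag{11}$$

*Proof.* Otherwise, (11) fails for one fixed $\mathbf e$ along a sequence $w_m\in\Lambda$ with $a_{\mathbf e}(w_m)\to\infty$. Abbreviate $a=a_{\mathbf e}$, $y=y_{\mathbf e}$, and $\rho=\rho_k$. By (10), the right side is zero whenever the left side is. The left side therefore equals one along the sequence, and $\rho a(w_m)-\|y(w_m)\|\to\delta$.

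Pass to a subsequence on which $\omega_m=y(w_m)/\|y(w_m)\|$ converges to a unit vector $e$. Write $w_m=\sum_{x\in A}c_{m,x}x$ with nonnegative integers $c_{m,x}$. Then

$$\rho a(w_m)-\|y(w_m)\|=\sum_{x\in A}c_{m,x}\big[\rho a(x)-\langle\omega_m,y(x)\rangle\big].$$

Every bracket is nonnegative and the sum is bounded. Hence $c_{m,x}$ is bounded whenever $\rho a(x)>\langle e,y(x)\rangle$.

Since $a(w_m)\to\infty$, some atom with $a(x)>0$ has unbounded multiplicity. It satisfies $\rho a(x)=\langle e,y(x)\rangle$, so $y(x)=\rho a(x)e$. Thus $\mathbf e'=(\mathbf e,e)$ belongs to $\mathcal E_{k+1}$.

Atoms with $a_{\mathbf e'}>0$ have bounded multiplicity. By (8), the other atoms contribute to neither $a_{\mathbf e'}$ nor $y_{\mathbf e'}$. The pair $(a_{\mathbf e'}(w_m),\|y_{\mathbf e'}(w_m)\|^2)$ therefore takes finitely many values, and we may assume it is a constant $(\delta',b')$. By (10),

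$$(\rho a(w_m)-\delta)^2+b=(\rho a(w_m)-\delta')^2+b'.$$

Letting $m\to\infty$ gives $\delta'=\delta$, and then $b'=b$. So $w_m\in D_{\mathbf e'}$.

If $w_m\in D_{(\mathbf e,\hat e)}$ infinitely often, then $y(w_m)=\rho a(w_m)\hat e+O(1)$ along those indices, which forces $\hat e=e$. The right side of (11) thus equals one for large $m$, a contradiction. □

**Recovering the coordinates.** We prove by induction on $k$ that

$$\sum_{\mathbf e\in\mathcal E_k}\tilde\nu_n\big\{w:\pi_{\mathbf e}(w)=t,\ \|y_{\mathbf e}(w)\|^2=b\big\}=0\tag{12}$$

for all $n\ge0$, $t=(t_0,\dots,t_k)\in\mathbb R^{k+1}$, and $b\ge0$. For $k=0$, this is the hypothesis on spheres.

Assume (12) for some $k<d$. Fix $\delta,b$ and define signed measures on $\mathbb R^{k+1}$ by

$$\lambda_n=\sum_{\mathbf e'=(\mathbf e,e)\in\mathcal E_{k+1}}(\pi_{\mathbf e})_*\big(\tilde\nu_n|_{D_{\mathbf e'}}\big).\tag{13}$$

Statement (12) for $k+1$ says that $\lambda_n=0$ for all $n,\delta,b$.

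Define the *degree* of a measure as the maximum of $t_k$ over its support, with degree $-\infty$ for the zero measure. If $t_k\ge K$, Lemma 9 identifies $\lambda_n(\{t\})$ with the left side of (12), with $(\rho_kt_k-\delta)^2+b$ in place of $b$. Hence

$$\deg\lambda_n<K\qquad\text{for all }n.\tag{14}$$

We next find a recurrence for $(\lambda_n)$. Fix $\mathbf e'$ and split $\tilde\mu=\beta+\gamma$, where $\beta$ is the restriction to $\{a_{\mathbf e'}=0\}$. Equation (5) becomes

$$\tilde\nu_n=\sum_{j=1}^r\sum_{l\ge0}\binom n{j+l}\binom{j+l}j\,\tilde\sigma_j*\gamma^{*l}*\beta^{*(n-j-l)},$$

where terms with $j+l>n$ are zero.

The function $a_{\mathbf e'}$ is nonnegative on $\Lambda$ and strictly positive on the finitely many atoms of $\gamma$. Only values of $l$ below a bound independent of $n$ can therefore contribute on $D_{\mathbf e'}$. By (8), $D_{\mathbf e'}$ is invariant under translation by the atoms of $\beta$ and their negatives. Restriction to it thus commutes with convolution by $\beta$. It follows that the summand of (13) indexed by $\mathbf e'$ has the form

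$$\sum_{i=1}^{I}\binom ni\,\kappa_i*\bar\beta^{*(n-i)},\qquad\bar\beta=(\pi_{\mathbf e})_*\beta,\tag{15}$$

with $I$ and the measures $\kappa_i$ independent of $n$. Since $\beta$ is a positive measure, (9) gives $\deg\bar\beta>0$.

Let $T$ shift a sequence, $(T\kappa)_n=\kappa_{n+1}$, and let measures act on sequences by convolution. By Pascal's identity, $(T-\bar\beta)^{I+1}$ annihilates (15). These operators commute. Hence $(\lambda_n)$ is annihilated by a finite product of operators $T-\bar\beta$, each with $\deg\bar\beta>0$.

Each such operator preserves the space of sequences whose degrees are bounded above. It is also injective on that space: a nonzero solution of $\kappa_{n+1}=\bar\beta*\kappa_n$ has degree $\deg\kappa_0+n\deg\bar\beta$, which is unbounded. By (14), $\lambda_n=0$ for every $n$. This completes the induction.

**Separating the copies.** For $k=d$, we have $y_{\mathbf e}=0$ and $\pi_{\mathbf e}$ is injective. Fix $\mathbf e^0\in\mathcal E_d$, and let $Q_{\mathbf e}$ be the orthogonal map sending $\mathbf e$ to $\mathbf e^0$. All frames share the constants $\rho_i$, so $\pi_{\mathbf e}(n,s)=\pi_{\mathbf e^0}(n,Q_{\mathbf e}s)$. Equation (12) now reads

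$$\sum_{\mathbf e\in\mathcal E_d}(Q_{\mathbf e})_*\nu_n=0\qquad(n\ge0).\tag{16}$$

Regard these as sequences over the fraction field of the convolution algebra. By (5), the sequence indexed by $\mathbf e$ lies in the generalized eigenspace of $T$ with eigenvalue $(Q_{\mathbf e})_*\mu$. Generalized eigenspaces for distinct eigenvalues are linearly independent. The terms of (16) with $(Q_{\mathbf e})_*\mu=\mu$ therefore sum to zero on their own.

These are the terms with $Q_{\mathbf e}\in G$. Each $g\in G$ occurs exactly once, at $\mathbf e=g^{-1}\mathbf e^0$. Hence $\sum_{g\in G}g_*\nu_n=0$. The mass of this measure at $s$ is a positive multiple of $\nu_n(Gs)$, which proves Theorem 3. □

## A.2 Mixtures with a common covariance

**Proof of Theorem 2.** We already have

$$\operatorname{span}\{B_{n,\tau}\}\subseteq\operatorname{Fix}(G)\subseteq\operatorname{Fix}(G_0).$$

Let $u$ be orthogonal to every $B_{n,\tau}$. It suffices to show that $u\perp\operatorname{Fix}(G_0)$. The equivalences then follow from Proposition 1.

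Write $\Sigma=\sum_l\lambda_lP_l$, with distinct eigenvalues $\lambda_l\ge0$ and orthogonal projections $P_l$ summing to $I$. Let $\mu$ be the law of $X$.

**Removing the Gaussian.** For $Y\sim N(s,n\Sigma)$ and $t>0$, completing the square gives

$$\mathbb E[Ye^{-t\|Y\|^2/2}]=\det(I+tn\Sigma)^{-1/2}(I+tn\Sigma)^{-1}s\,\exp\Big(-\tfrac t2\,s^\top(I+tn\Sigma)^{-1}s\Big).$$

Fix $n$, apply (2) along $u$, and group the atoms $s$ of $\mu^{*n}$ by the vector $b(s)=(\|P_ls\|^2)_l$. We obtain $\sum_bR_b(t)e^{q_b(t)}=0$ for $t>0$, where

$$R_b(t)=\sum_l\frac{\sum_{s:b(s)=b}\langle P_lu,s\rangle\,\mu^{*n}(\{s\})}{1+tn\lambda_l},\qquad q_b(t)=-\frac t2\sum_l\frac{b_l}{1+tn\lambda_l}.$$

The functions $(1+tn\lambda_l)^{-1}$ are linearly independent, and $q_b(0)=0$. Thus $q_b-q_{b'}$ is a nonconstant rational function for $b\ne b'$.

Such exponentials are linearly independent over the rational functions. To see this, take a shortest nontrivial relation, divide it by one term, and differentiate. This gives a shorter relation. It is still nontrivial, since $Re^q$ has an essential singularity, possibly at infinity, whenever $R\neq0$ and $q$ is nonconstant.

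Every $R_b$ therefore vanishes, and so does each of its numerators:

$$\sum_{s:b(s)=b}\langle P_lu,s\rangle\,\mu^{*n}(\{s\})=0\qquad\text{for all }n,b,l.\tag{17}$$

**Choosing an inner product.** Put $\langle x,y\rangle_c=\sum_lc_l\langle P_lx,y\rangle$ with all $c_l>0$. By avoiding finitely many hyperplanes, choose $c$ so that, for atoms $x,y,x',y'$ of $\mu$,

$$\langle x,y\rangle_c=\langle x',y'\rangle_c\quad\Longrightarrow\quad\langle P_lx,y\rangle=\langle P_lx',y'\rangle\ \text{ for every }l.\tag{18}$$

Let $L$ be the span of the atoms, and let $\Gamma$ be the finite symmetry group of $\mu$ in $(L,\langle\cdot,\cdot\rangle_c)$.

The measure $\langle P_lu,s\rangle\,\mu^{*n}(ds)$ has the form (5), with $r=1$ and $\sigma_1(dx)=\langle P_lu,x\rangle\,\mu(dx)$. By (17), it gives mass zero to every $c$-sphere. Theorem 3, with its conclusion read at $n=1$, gives

$$\sum_{\gamma\in\Gamma}\langle P_lu,\gamma x\rangle=0\tag{19}$$

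for every $l$ and every atom $x$. By linearity, this holds for all $x\in L$.

**Extending the symmetries.** By (18), each $\gamma\in\Gamma$ preserves $\|P_lx\|$ on $L$. Hence $P_lx\mapsto P_l\gamma x$ is a well-defined isometry of $P_lL$. Let $\hat\gamma$ be the direct sum of these isometries on $L'=\bigoplus_lP_lL$, extended by the identity on $L'^\perp$. It agrees with $\gamma$ on $L$ and commutes with $\Sigma$, so $\hat\gamma\in G_0$.

The map equal to $I$ on $L'$ and $-I$ on $L'^\perp$ also belongs to $G_0$. Any $v\in\operatorname{Fix}(G_0)$ can therefore be written as $\sum_lP_lx_l$ with $x_l\in L$. By (19),

$$|\Gamma|\langle u,v\rangle=\sum_{\gamma\in\Gamma}\langle u,\hat\gamma v\rangle=\sum_l\sum_{\gamma\in\Gamma}\langle P_lu,\gamma x_l\rangle=0.\qquad\square$$

## A.3 Smooth laws without symmetry

Let $\phi(\xi)=\mathbb Ee^{i\langle\xi,C\rangle}$, and use the same sign convention for Fourier transforms. By Fourier inversion, $\mathbb E[S_ne^{-t\|S_n\|^2}]$ is a scalar multiple of $\int\xi\,\phi(\xi)^ne^{-\|\xi\|^2/(4t)}d\xi$. By (2), balance at every batch size follows from

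$$\int_{S^{d-1}}\omega\,\phi(r\omega)^n\,d\omega=0\qquad(r>0,\ n\ge1).\tag{20}$$

**Proof of Proposition 5(b).** Identify $e_d^\perp$ with $\mathbb R^{d-1}$ and put

$$v(s)=(s,s^2,\dots,s^{d-2}),\qquad u(s)=\big(2v(s),\,1-\|v(s)\|^2\big),\qquad\ell(s)=1+\|v(s)\|^2 .$$

Then $\|u(s)\|=\ell(s)$. The coordinates of $u$ are linearly independent polynomials, so the vectors $u(s)$, $s>0$, span $e_d^\perp$. Define

$$\Theta_s(\xi)=\operatorname{Re}\Big[(1-i)\big(\langle u(s),\xi\rangle+i\ell(s)\xi_d\big)^3\Big],\qquad P(\xi)=\Theta_{\|\xi\|^2}(\xi).$$

The polynomial $P$ is real and odd.

Take a smooth radial density $h_0$ supported in the unit ball. Take also a smooth, compactly supported radial density $p_0$ that is positive on the closed unit ball. The function $h=iP(i\nabla)h_0$ is real, has integral zero, and is supported in that ball. For small $\epsilon>0$, $p_0+\epsilon h$ is therefore a density, with characteristic function

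$$\phi=\hat p_0+i\epsilon P\hat h_0 .$$

Let $\Pi_s=\operatorname{span}\{u(s),e_d\}$. The cubic $\Theta_s$ is invariant under the map that rotates $\Pi_s$ by $120^\circ$ and negates $\Pi_s^\perp$. For $s=r^2$, this map preserves $\phi$ on the sphere of radius $r$. It fixes no nonzero vector, so (20) holds.

A symmetry $g$ of the law preserves $P$ near zero, and hence everywhere. By homogeneity it preserves each $\Theta_s$, $s>0$. The directions along which $\Theta_s$ is translation invariant form $\Pi_s^\perp$, so $g$ preserves every $\Pi_s$. Since $d\ge3$, these planes intersect in $\mathbb Re_d$. Thus $ge_d=\pm e_d$ and $gu(s)=\pm u(s)$.

The odd function $\Theta_s$ is nonzero at both $e_d$ and $u(s)$, so both signs are positive. These vectors span $\mathbb R^d$, and $g=I$. □

**Proof of Proposition 5(c).** Put $\zeta=\xi_1+i\xi_2$ and $\alpha=e^{-\xi_1^2-\xi_2^2}$. Define the real odd function

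$$\chi(\xi)=\alpha\operatorname{Re}\Big[(1+i)\,\zeta^5\,\frac{1-\alpha\bar\zeta^{\,2}}{1-\alpha\zeta^2}\Big].$$

Write the real part as an average of two conjugate expressions, and replace $\bar\zeta$ by $\xi_1-i\xi_2$. This extends $\chi$ holomorphically to a neighborhood of the tube $\|\operatorname{Im}\xi\|\le1/4$. Indeed, on that tube, with $r=\|\operatorname{Re}\xi\|$,

$$|\alpha(\xi_1\pm i\xi_2)^2|\le e^{1/16-r^2}\big(2r^2+\tfrac18\big)\le e^{1/16}\big(\tfrac2e+\tfrac18\big)<1 .$$

The extension has Gaussian decay in $r$.

The function $h$ with $\hat h=i\chi$ is smooth, real, and of integral zero. Shifting the contour gives $|h(x)|=O(e^{-\|x\|/4})$. With $p_0\propto e^{-\sqrt{1+\|x\|^2}/4}$ and small $\epsilon>0$, $p_0+\epsilon h$ is a density with exponential tails, and $\phi=\hat p_0+i\epsilon\chi$.

On the circle $\zeta=rz$, $|z|=1$, put $a=r^2e^{-r^2}\in(0,1)$. Then

$$\chi=r^5e^{-r^2}\operatorname{Re}[(1+i)\beta(z)],\qquad\beta(z)=z^3\,\frac{z^2-a}{1-az^2}=-az^3+(1-a^2)z^5+\cdots .$$

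The Blaschke product $\beta$ has modulus one on the circle, so $\phi^n$ is a Laurent polynomial in $\beta$ there. For $j\ge1$, both $z\beta^j$ and $z^{-1}\beta^j$ are holomorphic in the disk and vanish at zero. Their circular means are zero. The same holds for $j=0$ directly, and for $j<0$ by conjugation. This proves (20).

Finally, compare the Fourier coefficients of $\chi$ of orders three and five. A rotational symmetry $z\mapsto\lambda z$ requires $\lambda^3=\lambda^5=1$, so $\lambda=1$. A reflection $z\mapsto\lambda\bar z$ requires $\lambda^3=\lambda^5=-i$, which is impossible because it forces $\lambda^2=1$. Hence $G=\{I\}$. □
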